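# Identification of a diffusion with jumps from observations at a fixed step, and from their ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar diffusion with jumps, with drift $b$, diffusion coefficient $\sigma$, jump coefficient $\xi$ and Lévy measure $\nu$, is sampled with a step $\Delta$ which stays fixed. The three functions are Lipschitz, and $\sigma$ and $\xi$ lie between positive constants. At $\pm\infty$, $b'$ has negative limits while $x\sigma'$ and $x\xi'$ tend to $0$. The measure $\nu$ has unit second moment and is symmetric up to a part of finite variation. We prove that, for every $\Delta>0$, the law of two consecutive observations determines $b$, $\sigma$, $\xi$ and $\nu$. If the Blumenthal–Getoor index is neither $0$ nor $1$, their copula already determines the model up to an affine change of the state variable. Under slightly stronger moment and tail conditions, we deduce consistent penalized estimators, one of which uses only the ranks of the data.

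**Résumé.** Une diffusion à sauts est observée à pas fixe. Ses coefficients sont lipschitziens, non dégénérés et réguliers à l'infini, et sa mesure de Lévy est symétrique à une partie à variation finie près. Nous montrons que la loi de deux observations consécutives détermine le modèle. Si l'indice de Blumenthal–Getoor ne vaut ni $0$ ni $1$, leur copule le détermine à une transformation affine près.

## 1 Introduction

Let $(X_t)_{t\ge0}$ be the stationary solution of
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+\xi(X_{t^-})\,dL_t. \tag{1}$$
Here $W$ is a Brownian motion and $L$ is an independent centred Lévy process without Gaussian part, with Lévy measure $\nu$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, where $n$ tends to infinity and $\Delta>0$ is fixed. The four components of $\vartheta=(b,\sigma,\xi,\nu)$ are unknown. We ask whether such data can separate the Brownian coefficient from the jump coefficient.

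When $\Delta\to0$, the large increments reveal the jumps. Bandi and Nguyen (2003) and Mancini and Renò (2011) study kernel estimators in that framework. Schmisser (2013) constructs adaptive estimators of $\sigma^2+\xi^2$ and $\sigma^2$ in model (1). Her risk bounds contain the remainders $\Delta$ and $\Delta^{1-\beta/2}\ln^4n$, where $\beta$ measures the activity of the jumps. They do not show whether anything is irretrievably lost when $\Delta$ is not small.

The obstacle is aliasing: different generators may have the same transition kernel at time $\Delta$. This happens for finite Markov chains (Speakman, 1967) and for multivariate Ornstein–Uhlenbeck processes (Phillips, 1973). Reversibility rules it out (Hansen and Scheinkman, 1995). The low-frequency theory of Hansen et al. (1998), Gobet et al. (2004) and Nickl (2024) for diffusions rests on this fact, as does that of Guo and Li (2017) for subordinate diffusions. The solution of (1) is in general not reversible. Explicit characteristic functions settle the cases of Lévy processes (Neumann and Reiß, 2009) and of Lévy-driven Ornstein–Uhlenbeck processes (Jongbloed et al., 2005). For state-dependent jumps and $\sigma=1$, Koskela et al. (2019) prove posterior consistency, but their topology separates two models only if their transition kernels differ. To our knowledge, the identifiability of (1) at a fixed step has not been established in the literature.

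We prove two identification theorems, for Lipschitz, non-degenerate coefficients that are regular at infinity, and for a Lévy measure that is symmetric up to a part of finite variation (Assumptions A1–A3).

- For every $\Delta>0$, the law of $(X_0,X_\Delta)$ determines $\vartheta$ (Theorem 8). There is no exceptional model. The drift may have many wells, and $\nu$ may be discrete, singular or of infinite variation.
- If the Blumenthal–Getoor index is neither $0$ nor $1$, the copula of $(X_0,X_\Delta)$ determines $\vartheta$ up to an affine map (Theorem 11). The model can therefore be recovered from data distorted by an unknown increasing function, or from their ranks.

Both results come from the product form $\xi(X_{t^-})\,dL_t$. With a general jump kernel, even the total infinitesimal variance can fail to be identified (Proposition 13). Without jumps, the second result is false, because every smooth change of variable turns a diffusion into a diffusion (see Bu et al., 2021). We also construct consistent estimators, for which no rate is claimed.

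The proof has three steps. First, the rapidly decreasing functions $f$ for which $\mathbb E_xf(X_t)\to0$ uniformly in $x$ form a space of finite dimension. Second, two semigroups which agree at time $\Delta$ can differ only in this space. Third, a count of transcendence degrees shows that two generators of the form (1) never differ by a nonzero operator of this kind.

Section 2 presents the model. Sections 3 and 4 deal with the observations and with their ranks respectively. Section 5 gives examples and counterexamples, and Section 6 contains the proofs.

## 2 Model

We call $\vartheta$ *admissible* if it satisfies the three assumptions below. Derivatives of Lipschitz functions are understood almost everywhere.

**A1.**
1. The coefficients $b$, $\sigma$, $\xi$ are globally Lipschitz.
2. The values of $\sigma$ and $\xi$ lie in a compact subset of $]0,\infty[$.
3. $\nu(\{0\})=0$ and $\int z^2\nu(dz)=1$.

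**A2.** There exist $\theta_+,\theta_->0$ such that, as $x\to\pm\infty$,
$$b'(x)\to-\theta_\pm,\qquad x\sigma'(x)\to0,\qquad x\xi'(x)\to0 .$$

**A3.** $\nu=\nu_s+\nu_f$ for two nonnegative measures such that $\nu_s$ is symmetric and $\int|z|\,\nu_f(dz)<\infty$.

The normalization of $\nu$ fixes the scale of $\xi$. Assumption A2 imposes nothing on any bounded set. It makes $\sigma$ and $\xi$ slowly varying: $\sigma(\lambda x)-\sigma(x)\to0$ as $|x|\to\infty$, locally uniformly in $\lambda>0$, and likewise for $\xi$.

We write $(P_t)$ for the transition semigroup and $(\phi_t)_{t\in\mathbb R}$ for the flow of $\dot x=b(x)$. Note that $\phi_t(x)/x\to e^{-\theta_\pm t}$ as $x\to\pm\infty$. Let $\mathcal C_0$ be the space of continuous functions vanishing at infinity, let $w(x)=(1+x^2)^{-1}$, and set
$$\mathcal Lf(x)=b(x)f'(x)+\tfrac12\sigma^2(x)f''(x)+\int\big[f(x+\xi(x)z)-f(x)-\xi(x)zf'(x)\big]\nu(dz).$$
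The positive constants $c$ and $C$ may change from line to line.

**Proposition 1.** *Under A1–A3, for all $x,y\in\mathbb R$ and $t>0$:*

1. $\mathbb E_x(X_t-\phi_t(x))^2\le C$.
2. *$P_tw\le e^{\lambda_0t}w$ for some $\lambda_0$. The semigroup is strongly continuous on $\mathcal C_0$, and its generator equals $\mathcal L$ on $\mathcal C_c^\infty$.*
3. *$\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\le C_t|x-y|$, and $P_t(x,\cdot)$ has full support.*
4. $\|P_t(x,\cdot)-P_t(y,\cdot)\|_{TV}\le Ce^{-ct}(1+|x-y|)$.
5. *$\int_0^\infty e^{-s}P_sh(x)\,ds\le C(1+|x|)\|h\|_{L^1}$ for every Borel function $h\ge0$.*
6. *$P_t$ has a unique invariant probability $\pi$, which does not depend on $t$. It has a second moment, a density and full support.*

Far from the origin, the fluctuations around the flow are those of an Ornstein–Uhlenbeck process.

**Lemma 2.** *Assume A1–A3. Let $x_n\to+\infty$ with $\sigma(x_n)\to\sigma_\infty$ and $\xi(x_n)\to\xi_\infty$, and let $y_n/x_n$ stay in a compact subset of $]0,\infty[$. Set*
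$$Z_t=\int_0^te^{-\theta_+(t-s)}(\sigma_\infty\,dW_s+\xi_\infty\,dL_s).$$
*Then $\sup_{t\ge0}\mathbb E_{\phi_{-t}(y_n)}|X_t-y_n-Z_t|\to0$. The same holds at $-\infty$.*

We shall use the following classical result (Rudin, 1991, Chapter 9).

**Wiener's Tauberian theorem.** *If the Fourier transform of $k\in L^1(\mathbb R)$ has no zero, and if $f$ is bounded and continuous with $f*k=0$, then $f=0$.*

## 3 Identification and estimation of $b$, $\sigma$, $\xi$ and $\nu$

We introduce
$$\mathcal N=\{f\in\mathcal C_0:\ \|P_tf\|_\infty\to0\text{ as }t\to\infty\},\qquad \mathcal V=\{f\in\mathcal N:\ f/w\text{ is bounded}\}.$$
The space $\mathcal N$ is closed and invariant under $(P_t)$. Its elements remain undetected however far away the process starts.

**Lemma 3.** *Under A1–A3, the restriction of $P_1$ to $\mathcal N$ is compact.*

**Lemma 4.** *Under A1–A3, there exists $\mu$ such that every nonzero $f\in\mathcal C_0\cap L^2(\mathbb R)$ satisfies $\|P_tf\|_{L^2}\ge c_fe^{-\mu t}$ for all $t\ge0$, with $c_f>0$.*

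Fix $M>\lambda_0+2\mu$. By Lemma 3 and the spectral theory of compact operators, $\mathcal N$ has a subspace $\mathcal N_M$ of finite codimension on which $\|P_tf\|_\infty\le Ce^{-Mt}\|f\|_\infty$. If $f\in\mathcal V\cap\mathcal N_M$, Proposition 1.2 gives
$$\|P_tf\|_{L^2}^2\le\|P_tf\|_\infty\|P_tf\|_{L^1}\le C_fe^{(\lambda_0-M)t},$$
so $f=0$ by Lemma 4. We have proved:

**Proposition 5.** *Under A1–A3, $\mathcal V$ has finite dimension $r\ge0$.*

This is an analogue of the finite dimension of the space of invisible solutions in control theory (Bardos et al., 1992). We fix a set $E=\{e_1,\dots,e_r\}\subset\mathbb R$ and a basis $(v_l)$ of $\mathcal V$ such that $f=\sum_lf(e_l)v_l$ for all $f\in\mathcal V$.

Now let $\tilde\vartheta$ be a second admissible model, whose associated objects carry a tilde. Let $F$ be an increasing homeomorphism of $\mathbb R$ and let $(Q_t)$ be the semigroup of $F^{-1}(\tilde X)$. We suppose that
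$$Q_\Delta=P_\Delta. \tag{2}$$
In this section only $F=\mathrm{id}$ is needed. The general case serves in Section 4.

**Lemma 6.** *If (2) holds, then $|F(x)-F(y)|\le C(1+|x-y|)$, and the same is true of $F^{-1}$. Moreover $\bar\phi_t=F^{-1}\circ\tilde\phi_t\circ F$ satisfies $\bar\phi_t(x)/x\to e^{-\theta_\pm t}$ as $x\to\pm\infty$.*

**Proposition 7.** *If (2) holds, then for all $t>0$ and $x\in\mathbb R$,*
$$Q_t(x,\cdot)-P_t(x,\cdot)=\sum_{l=1}^rv_l(x)\big[Q_t(e_l,\cdot)-P_t(e_l,\cdot)\big]. \tag{3}$$
*Moreover $F'=(\tilde\sigma\circ F)/\sigma$ and $\tilde\nu=\nu$, and $(\tilde\xi\circ F)/F'-\xi$ tends to $0$ at $+\infty$.*

The product form of the jumps excludes the finite-rank ambiguity left by (3).

**Theorem 8.** *Let $\Delta>0$ and let $\vartheta$, $\tilde\vartheta$ satisfy A1–A3. If $P_\Delta=\tilde P_\Delta$, or equivalently if the stationary pairs $(X_0,X_\Delta)$ and $(\tilde X_0,\tilde X_\Delta)$ have the same law, then*
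$$b=\tilde b,\qquad\sigma=\tilde\sigma,\qquad\xi=\tilde\xi,\qquad\nu=\tilde\nu .$$

The two hypotheses are equivalent because $\pi$ is determined by $P_\Delta$, $\pi$ has full support, and $x\mapsto P_\Delta(x,\cdot)$ is continuous.

### 3.1 Estimation for fixed $m$

For an integer $m\ge2$, let $\Theta_m$ be the set of admissible models such that:

- $|b(0)|$ and the three Lipschitz constants are at most $m$;
- $\sigma$, $\xi$ and $\theta_\pm$ take their values in $[1/m,m]$;
- $|b'(x)+\theta_\pm|+|x\sigma'(x)|+|x\xi'(x)|\le m|x|^{-1/m}$ for $\pm x\ge m$;
- $\int(|z|^{2-1/m}+|z|^{2+1/m})\,\nu(dz)\le m$ and $\int|z|\,\nu_f(dz)\le m$.

These sets increase with $m$. For a compact set $A$, we use the loss
$$d_A(\vartheta,\tilde\vartheta)=\sup_A\big(|b-\tilde b|+|\sigma^2-\tilde\sigma^2|+|\xi^2-\tilde\xi^2|\big)+d_P(z^2\nu,z^2\tilde\nu),$$
where $d_P$ is the Prokhorov distance. Let $H_\vartheta$ be the distribution function of $(X_0,X_\Delta)$, and $\hat H_n$ the empirical distribution function of the $n$ pairs $(X_{(k-1)\Delta},X_{k\Delta})$. The estimator $\hat\vartheta_m$ is a measurable minimizer over $\Theta_m$ of the contrast
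$$\gamma_n(\vartheta)=\|\hat H_n-H_\vartheta\|_\infty .$$

**Theorem 9.** *For every $\Delta>0$, every $m$ and every compact set $A$,*
$$\sup_{\vartheta\in\Theta_m}\mathbb E_\vartheta\,d_A(\hat\vartheta_m,\vartheta)\longrightarrow0\quad\text{as }n\to\infty.$$

### 3.2 Adaptive estimator

We set $pen(m)=m\,n^{-1/8}$ and let $\hat m$ minimize $\gamma_n(\hat\vartheta_m)+pen(m)$. This choice involves no constant of the model.

**Theorem 10.** *If $\vartheta\in\bigcup_m\Theta_m$, then $d_A(\hat\vartheta_{\hat m},\vartheta)\to0$ in probability, for every $\Delta>0$ and every compact set $A$.*

## 4 Identification and estimation from the ranks

Let $\Pi_\vartheta$ be the distribution function of $\pi$, which is continuous and strictly increasing. The copula $\mathsf C_\vartheta$ is the distribution function of $(\Pi_\vartheta(X_0),\Pi_\vartheta(X_\Delta))$. If $F(x)=\kappa x+\kappa'$ with $\kappa>0$, the process $F(X)$ has the same copula and corresponds to the admissible model
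$$F\cdot\vartheta=(\kappa\,b\circ F^{-1},\ \kappa\,\sigma\circ F^{-1},\ \kappa\,\xi\circ F^{-1},\ \nu).$$
Under the next assumption there is no other ambiguity. We write $\bar\nu(s)=\nu(\{|z|>s\})$.

**A4.** As $s\to0$, $\bar\nu(s)$ is not $O(\ln(1/s))$, and $s\bar\nu(s)$ does not converge to a limit in $]0,\infty[$.

This holds as soon as the Blumenthal–Getoor index of $\nu$ is neither $0$ nor $1$.

**Theorem 11.** *Let $\Delta>0$, let $\vartheta$ satisfy A1–A4 and let $\tilde\vartheta$ satisfy A1–A3. If $\mathsf C_\vartheta=\mathsf C_{\tilde\vartheta}$, then $\tilde\vartheta=F\cdot\vartheta$ for an increasing affine map $F$.*

In particular, the dependence between two observations determines their marginal law up to location and scale.

To fix the affine map, let $\Theta_m^*$ be the set of $\vartheta\in\Theta_m$ such that $\Pi_\vartheta(-1)=1/4$ and $\Pi_\vartheta(1)=3/4$. Each $\vartheta\in\bigcup_m\Theta_m$ has exactly one affine image $\vartheta^*$ in $\bigcup_m\Theta_m^*$.

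Let $U_k$ be the rank of $X_{k\Delta}$ divided by $n+1$, and let $\hat{\mathsf C}_n$ be the empirical distribution function of the pairs $(U_{k-1},U_k)$. We define $\hat\vartheta^*$ by minimizing $\|\hat{\mathsf C}_n-\mathsf C_\vartheta\|_\infty+pen(m)$ over all $m$ and $\vartheta\in\Theta_m^*$.

**Theorem 12.** *If $\vartheta\in\bigcup_m\Theta_m$ satisfies A4, then $d_A(\hat\vartheta^*,\vartheta^*)\to0$ in probability, for every $\Delta>0$ and every compact set $A$.*

## 5 Examples

### 5.1 Models

Assumptions A1–A3 hold for Models 1, 2 and 4 of Schmisser (2013), once $\nu$ is normalized. Their jumps are respectively $\pm1$, Laplace, and carried by the points $\pm2^{-k}$ with masses $2^{k+1}$. The last measure also satisfies A4, since $s\bar\nu(s)$ oscillates between two positive values. Her Model 3 has periodic coefficients and does not satisfy A2.

Non-monotone drifts such as $b(x)=-x+3\tanh x$ are allowed. Assumption A3 covers all compound Poisson processes. It also covers the tempered stable densities $C|z|^{-1-\beta}e^{-\lambda_\pm|z|}$ with $0<\beta<2$, and these satisfy A4 when $\beta\ne1$. We do not know whether A2 and A3 can be removed from Theorem 8.

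### 5.2 Counterexamples

Theorem 11 needs some condition on $\nu$, although A4 is not claimed to be necessary. Take $\nu=\delta_1$, and a smooth increasing diffeomorphism $F$ equal to the identity outside a compact set. By Itô's formula, $F(X)$ solves (1) with the admissible coefficients
$$\tilde b(F(x))=\mathcal LF(x),\qquad\tilde\sigma(F(x))=F'(x)\sigma(x),\qquad\tilde\xi(F(x))=F(x+\xi(x))-F(x),$$
and it has the same copula as $X$.

Theorem 8 fails without the product form.

**Proposition 13.** *Let $\Delta>0$. There exist $\Lambda>0$ and two positive continuous kernels $k_0,k_1$, equal to $\frac\Lambda2e^{-|y-x|}$ outside $[-1,1]^2$, with $\int k_j(x,y)\,dy=\Lambda$ and $\int(y-x)k_j(x,y)\,dy=0$, such that the generators*
$$\tfrac12f''(x)-xf'(x)+\int(f(y)-f(x))k_j(x,y)\,dy,\qquad j=0,1,$$
*have the same transition kernel at time $\Delta$, whereas the two functions $x\mapsto\int(y-x)^2k_j(x,y)\,dy$ differ.*

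## 6 Proofs

### 6.1 Proof of Proposition 1

The derivative $b'$ is bounded, and $b'\le-c$ outside a compact set. Hence
$$(b(x)-b(y))(x-y)\le-c(x-y)^2+C|x-y|. \tag{4}$$

**Item 1.** By Itô's formula and (4), $h(t)=\mathbb E_x(X_t-\phi_t(x))^2$ satisfies $h'\le-ch+C$, and $h(0)=0$.

**Item 2.** We have $|w(x+h)-w(x)-hw'(x)|\le Ch^2w(x)$. This is Taylor's formula if $|x|\le1$ or $|h|\le|x|/2$. Otherwise the left-hand side is at most $1+|hw'(x)|\le Ch^2/x^2$. Thus $\mathcal Lw\le\lambda_0w$, which gives the first claim.

The solution of (1) depends continuously on its starting point, so $P_t$ preserves $\mathcal C_0$. For $f\in\mathcal C_c^\infty$ we have $\mathcal Lf\in\mathcal C_0$ and $P_tf-f=\int_0^tP_s\mathcal Lf\,ds$. The other claims follow.

**Item 3.** We use coupling by change of measure, as in Wang (2011). Let $X$ start from $x$. Let $Y$ start from $y$ and solve (1) with the same noise and the additional drift $D_s=2(X_s-Y_s)/(t-s)$. Then $h(s)=\mathbb E(X_s-Y_s)^2$ satisfies $h'\le(C-4/(t-s))h$, so $h(s)\le C_t(t-s)^4(x-y)^2$.

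For $s<t$, Girsanov's theorem and localization bound the relative entropy of the law of $Y_s$ with respect to $P_s(y,\cdot)$ by $C\,\mathbb E\int_0^sD_u^2\,du$. Letting $s\uparrow t$ and using the lower semicontinuity of the entropy, we get
$$\mathrm{KL}\big(P_t(x,\cdot)\,\|\,P_t(y,\cdot)\big)\le C_t(x-y)^2. \tag{5}$$
Pinsker's inequality gives the Lipschitz bound.

With the additional drift $-K(Y_s-y_0)$ instead, the law of $Y_t$ is absolutely continuous with respect to $P_t(y,\cdot)$, and $\mathbb E(Y_t-y_0)^2\to0$ as $K\to\infty$. Hence every $y_0$ belongs to the support.

**Item 4.** We follow Hairer and Mattingly (2011). By (4), $|\phi_t(x)-\phi_t(y)|\le e^{-ct}|x-y|+C$. By item 1, there are therefore $t_0$ and $K$ such that every coupling $(Y,Y')$ of $P_{t_0}(x,\cdot)$ and $P_{t_0}(y,\cdot)$ satisfies
$$\mathbb E|Y-Y'|\le|x-y|/2+K.$$
By (5) and the inequality $\|\cdot\|_{TV}\le1-\frac12e^{-\mathrm{KL}}$, the total variation distance between these laws is at most $1-\varepsilon$ when $|x-y|\le4K$, for some $\varepsilon>0$.

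Let $\gamma=\varepsilon/(6K)$ and $d(x,y)=\mathbf 1_{x\ne y}(1+\gamma|x-y|)$. For a maximal coupling, $\mathbb E\,d(Y,Y')$ is at most $1-\varepsilon/2$ if $|x-y|\le4K$, and at most $1+\frac34\gamma|x-y|$ otherwise. So $P_{t_0}$ strictly contracts the $d$-Lipschitz seminorm, and we iterate.

**Item 5.** It suffices to take $h$ continuous with compact support. Let $G''=h$ with $G(x)=G'(x)=0$. Then $G$ is convex and $|G'|\le\|h\|_{L^1}$, so $\mathcal LG\ge ch-|b|\,\|h\|_{L^1}$. By Itô's formula,
$$\int_0^\infty e^{-s}P_s\mathcal LG(x)\,ds=\int_0^\infty e^{-s}P_sG(x)\,ds.$$
We conclude with $\mathbb E_x|X_s|\le C(1+|x|)$.

**Item 6.** Item 1 and the Krylov–Bogolyubov argument give an invariant law with a second moment. Items 4, 5 and 3 give uniqueness, the density and the support. ∎

### 6.2 Proof of Lemma 2

For $0\le s\le t$, set $p_s=\phi_{s-t}(y_n)$ and $D_s=X_s-p_s$. For large $n$ we have $y_n\le p_s\le e^{C(t-s)}y_n$, and $\mathbb ED_s^2\le C$ by Proposition 1.1. With $R_s=b(X_s)-b(p_s)+\theta_+D_s$, variation of constants gives
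$$D_t-Z_t=\int_0^te^{-\theta_+(t-s)}\big[R_s\,ds+(\sigma(X_s)-\sigma_\infty)\,dW_s+(\xi(X_{s^-})-\xi_\infty)\,dL_s\big].$$
Distinguishing the cases $|D_s|\le y_n/2$ and $|D_s|>y_n/2$, we obtain from A2 that $|R_s|\le\varepsilon_n|D_s|+CD_s^2/y_n$, with $\varepsilon_n\to0$.

The quantity $\mathbb E(\sigma(X_s)-\sigma_\infty)^2+\mathbb E(\xi(X_s)-\xi_\infty)^2$ is bounded. By slow variation, it tends to $0$ uniformly on $\{t-s\le K\}$, for each $K$. Itô's isometry concludes. ∎

### 6.3 Proof of Lemma 3

By Proposition 1.3, the image of the unit ball of $\mathcal N$ under $P_1$ is bounded and uniformly Lipschitz. It remains to show that it vanishes uniformly at infinity.

Otherwise, this image contains functions $f_n$ with $|f_n(x_n)|\ge\varepsilon$ and, say, $x_n\to+\infty$. Along a subsequence, $\sigma(x_n)$ and $\xi(x_n)$ converge, and $f_n(x_n+\cdot)$ converges locally uniformly to a bounded continuous $f$ with $f(0)\ne0$. Fix $y$ and apply Lemma 2 with $y_n=x_n+y$:
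$$|\mathbb Ef_n(x_n+y+Z_t)|\le\|P_tf_n\|_\infty+\varepsilon_n,$$
where $\varepsilon_n\to0$ does not depend on $t$.

As $t\to\infty$, $Z_t$ converges in law to a variable $Z_\infty$, and $\|P_tf_n\|_\infty\to0$ because $f_n\in\mathcal N$. Letting then $n\to\infty$, we get $\mathbb Ef(y+Z_\infty)=0$ for every $y$. The law of $Z_\infty$ is infinitely divisible with a Gaussian component, so it has a density whose Fourier transform does not vanish. Wiener's theorem gives $f=0$, a contradiction. ∎

### 6.4 Proof of Lemma 4

We use the logarithmic convexity method of Agmon and Nirenberg (1967), with a commutator estimate between the symmetric and skew-symmetric parts, as in Escauriaza et al. (2008). All functions are real.

Set $a=\sigma^2$ and $\bar b=b-\xi\int z\,\nu_f(dz)$. Let $\tau_z(x)=x+\xi(x)z$ and $\delta_zu=u\circ\tau_z-u$. For a small $\eta>0$, let $\nu_1$ be the restriction of $\nu_s$ to $[-\eta,\eta]$ and let $\nu_2=\nu-\nu_1$. Then
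$$\mathcal Lu=\tfrac12au''+\bar bu'+J_1u+J_2u,\qquad J_1=\tfrac12\int(\delta_z+\delta_{-z})\,\nu_1(dz),\qquad J_2=\int\delta_z\,\nu_2(dz).$$
The space $\mathcal C_c^\infty$ is dense in $\mathcal D=\{u\in H^2(\mathbb R):xu'\in L^2\}$. We prove the estimates on $\mathcal C_c^\infty$ and extend them to $\mathcal D$.

**Choice of a weight.** Let $b_*$ be the convolution of $\bar b$ with a smooth, even, compactly supported probability density. Then $b_*'$ and $b_*''$ are bounded and $b_*'\to-\theta_\pm$. The function $d=\bar b-b_*-a'/2$ is bounded and tends to $0$ at infinity. By A2,
$$\Gamma=ab_*'-\tfrac12a'b_*+d^2$$
is bounded, and $\Gamma\le-2c_0<0$ outside a compact set.

Choose a smooth even function $\ell\ge|a'|/(2a)$, equal to $1/(2|x|)$ for large $|x|$. Choose a smooth, even, compactly supported $k\ge0$ with $ak\ge\Gamma+2c_0$. Let $p_0$ be the odd solution of $p_0'=\ell|p_0|+k$. Then
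$$ap_0'-\tfrac12a'p_0\ge ak\qquad\text{and}\qquad p_0(x)=O(|x|^{1/2}).$$
Let $p(x)=p_0(x)\zeta(x/K)$, where $0\le\zeta\le1$ is a smooth cut-off equal to $1$ near $0$. The cut-off costs only $O(K^{-1/2})$ in the last inequality. For large $K$, the function $v=b_*-p$ therefore satisfies
$$av'-\tfrac12a'v+d^2\le-c_0\quad\text{a.e. on }\mathbb R. \tag{6}$$

Let $\rho(x)=\exp\int_0^x2p/a$. It is Lipschitz, lies between two positive constants, and $\rho'$ has compact support. In the rest of this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho\,dx)$. Set
$$S_0u=-\frac{(\rho au')'}{2\rho},\qquad Tu=vu'+qu,\qquad q=\frac{(\rho v)'}{2\rho}=\frac{v'}2+\frac{vp}a .$$
The function $q$ is bounded and Lipschitz, $S_0$ is symmetric, $T$ is skew-symmetric, and
$$\tfrac12au''+\bar bu'=-S_0u+Tu+d\,u'-qu.$$
Integration by parts gives
$$2\langle S_0u,Tu\rangle=\int\rho\,(av'-\tfrac12a'v)\,u'^2+\int\rho\,aq'uu'.$$
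By (6),
$$2\langle S_0u,Tu\rangle+\|d\,u'\|^2\le-c_0\|u'\|^2+C\|u\|\|u'\|. \tag{7}$$

**Bound of the jump terms.** Here the constants $C$ do not depend on $\eta$. We put
$$\varepsilon_\eta=\int z^2\nu_1(dz)+\int_{|z|\le\eta}|z|\,\nu_f(dz),$$
which tends to $0$ with $\eta$. If $\tau-\mathrm{id}$ and $\bar\tau-\mathrm{id}$ are bounded and $\frac12$-Lipschitz, linear interpolation between $\tau$ and $\bar\tau$ gives
$$\|u\circ\tau-u\circ\bar\tau\|\le C\|\tau-\bar\tau\|_\infty\|u'\|. \tag{8}$$
For small $\eta$, this applies to $\tau_z$ and $\tau_z^{-1}$ whenever $|z|\le\eta$. Taylor's formula gives in the same way $\|J_1u\|\le C\varepsilon_\eta\|u''\|$.

The adjoint of $\delta_z$ is $\delta_z^*f=j_z\,f\circ\tau_z^{-1}-f$, where $j_z=(\tau_z^{-1})'\,(\rho\circ\tau_z^{-1})/\rho=1+O(|z|)$. Hence
$$\delta_z^*\delta_zu+(\delta_z+\delta_{-z})u=(j_z-1)(u-u\circ\tau_z^{-1})+(u\circ\tau_{-z}-u\circ\tau_z^{-1}).$$
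We have $\|\tau_{-z}-\tau_z^{-1}\|_\infty\le Cz^2$. By (8), the symmetric operator $S_1=\frac12\int\delta_z^*\delta_z\,\nu_1(dz)$ thus satisfies
$$\|(S_1+J_1)u\|\le C\varepsilon_\eta\|u'\|,\qquad0\le\langle S_1u,u\rangle\le C\varepsilon_\eta\|u'\|^2. \tag{9}$$
Next,
$$\delta_zTu-T\delta_zu=(v\circ\tau_z-v-v\xi'z)\,u'\circ\tau_z+(q\circ\tau_z-q)\,u\circ\tau_z.$$
Since $v\xi'$ is bounded by A2, this has norm at most $C|z|(\|u'\|+\|u\|)$. As $\langle\delta_zu,T\delta_zu\rangle=0$, we obtain
$$2\langle S_1u,Tu\rangle=\int\langle\delta_zu,\delta_zTu-T\delta_zu\rangle\,\nu_1(dz)\le C\varepsilon_\eta\|u'\|(\|u'\|+\|u\|). \tag{10}$$

For $|z|>\eta$ the map $\tau_z$ need not be injective. However, it moves points by at most $C|z|$, so
$$\|u\circ\tau_z\|^2\le C(1+|z|)\sum_{i\in\mathbb Z}\sup_{[i,i+1]}u^2\le C(1+|z|)(\|u\|^2+\|u\|\|u'\|).$$
Using (8) for $|z|\le\eta$, we get
$$\|J_2u\|\le C\varepsilon_\eta\|u'\|+C_\eta(\|u\|^2+\|u\|\|u'\|)^{1/2}. \tag{11}$$

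Write $\mathcal L=-S+T+R$, with $S=S_0+S_1$ and $Ru=d\,u'-qu+(S_1+J_1+J_2)u$. Fix $\eta$ small enough. Then $\langle Su,u\rangle$ is comparable to $\|u'\|^2$, and (7) and (9)–(11) yield, for all $u\in\mathcal D$,
$$2\langle Su,Tu\rangle+\tfrac12\|Ru\|^2\le-c\langle Su,u\rangle+C\|u\|^2,\qquad\|Ru\|^2\le C(\langle Su,u\rangle+\|u\|^2). \tag{12}$$

**The semigroup on $L^2$.** For $s\in[0,1]$, let $\mathcal L^{(s)}u=(1-s)(u''-xu')+s\mathcal Lu$. The second bound in (12) and an integration by parts give $\langle\mathcal L^{(s)}u,u\rangle\le C\|u\|^2$.

Set $a_s=1-s+sa/2$ and $b_s=-(1-s)x+s\bar b$. For every $\varepsilon>0$, the bounds on $J_1$ and $J_2$ show that $\mathcal L^{(s)}u$ differs from $(a_su')'+b_su'$ by a term of norm at most $\varepsilon\|u''\|+C_\varepsilon\|u\|$. Moreover $|b_s(x)|\ge c|x|-C$, the function $(b_s/a_s)'$ is bounded, and
$$2\int(a_su')'\,b_su'\,dx=-\int(b_s/a_s)'(a_su')^2dx.$$
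It follows that $\|u\|_{\mathcal D}\le C(\|\mathcal L^{(s)}u\|+\|u\|)$. For large $\lambda$, we thus have $\|u\|_{\mathcal D}\le C_\lambda\|(\lambda-\mathcal L^{(s)})u\|$, uniformly in $s$.

Suppose that $f$ is orthogonal in $L^2(dx)$ to the range of $\lambda-\mathcal L^{(0)}$. Then $f''+(xf)'=\lambda f$. On each half-line, the Fourier transform of $f$ is a multiple of $|\omega|^{-\lambda}e^{-\omega^2/2}$, so $f=0$. Hence $\lambda-\mathcal L^{(0)}$ is onto, and so is $\lambda-\mathcal L$ by the method of continuity. By the Lumer–Phillips theorem, $(\mathcal L,\mathcal D)$ generates a strongly continuous semigroup on $L^2$.

Let $G_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$. We have $G_\lambda(\lambda-\mathcal L)u=u$ on $\mathcal C_c^\infty$. By Proposition 1.5 and the Cauchy–Schwarz inequality, $f\mapsto G_\lambda f(x)$ is continuous on $L^2$. Therefore $G_\lambda=(\lambda-\mathcal L)^{-1}$ for all large $\lambda$. By uniqueness of Laplace transforms, the semigroup just constructed coincides with $(P_t)$ on $\mathcal C_0\cap L^2$.

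**Conclusion.** Let $u_t=G_\lambda P_tf$. It is continuous in $\mathcal D$ and solves $\dot u=\mathcal Lu$ in $L^2$. Also $u_0\ne0$ and $\|u_t\|\le C\|P_tf\|$. As long as $u_t\neq0$, set $N=\langle Su,u\rangle/\|u\|^2$. Then
$$\dot N\|u\|^2=-2\|(S-N)u\|^2+2\langle Su,Tu\rangle+2\langle(S-N)u,Ru\rangle\le2\langle Su,Tu\rangle+\tfrac12\|Ru\|^2 .$$
By (12), $\dot N\le-cN+C$, so $N(t)\le N(0)e^{-ct}+C/c$. Finally,
$$\frac d{dt}\ln\|u_t\|=-N+\frac{\langle Ru,u\rangle}{\|u\|^2}\ge-C(N+1).$$
Thus $u_t$ never vanishes and $\|u_t\|\ge c_fe^{-\mu t}$, where $\mu$ does not depend on $f$. ∎

### 6.5 Proof of Lemma 6

We work at $+\infty$; the other end is identical. Let $\alpha=e^{-\theta_+\Delta}$ and $\tilde\alpha=e^{-\tilde\theta_+\Delta}$. Take $x_n\to+\infty$ such that $\sigma,\xi$ converge along $x_n$ and $\tilde\sigma,\tilde\xi$ converge along $F(x_n)$.

By A2, $\phi_\Delta(x_n+y)-\phi_\Delta(x_n)\to\alpha y$. By Lemma 2, if $X_0=x_n+y$, then $X_\Delta-\phi_\Delta(x_n)$ converges in law to $\alpha y+Z_\Delta$. The same holds for the second model. The distribution functions $G$ and $\tilde G$ of $Z_\Delta$ and $\tilde Z_\Delta$ are continuous and strictly increasing.

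Set $h_n(s)=F(\phi_\Delta(x_n)+s)-\tilde\phi_\Delta(F(x_n))$. By (2),
$$\mathbb P_{x_n+y}\big(X_\Delta-\phi_\Delta(x_n)\le s\big)=\mathbb P_{F(x_n+y)}\big(\tilde X_\Delta-\tilde\phi_\Delta(F(x_n))\le h_n(s)\big).$$
With $y=0$, this gives $h_n\to h=\tilde G^{-1}\circ G$.

For general $y$, the left-hand side tends to $G(s-\alpha y)\in\,]0,1[$. As $\tilde\phi_\Delta$ is bi-Lipschitz, Proposition 1.1 shows that $F(x_n+y)-F(x_n)$ is bounded. Each of its limit points $D$ satisfies
$$h(s)-h(s-\alpha y)=\tilde\alpha D\quad\text{for all }s.$$
The increments of the continuous function $h$ do not depend on $s$, so $h$ is affine. Since $h(Z_\Delta)$ has the law of $\tilde Z_\Delta$, its slope is the ratio of their standard deviations. We take $y=1$ and argue by subsequences. With $g=\sigma^2+\xi^2$, we obtain
$$F(x+1)-F(x)=\ell(x)+o(1),\qquad\ell(x)=C_+\sqrt{\tilde g(F(x))/g(x)},$$
where $C_+>0$ depends only on $\theta_+$, $\tilde\theta_+$ and $\Delta$.

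The function $\ell$ lies between two positive constants and $F$ is increasing, which proves the first claim. It follows that $\ell$ is slowly varying, and by summation $F(x)\sim x\ell(x)$. Thus $F(\lambda x)/F(x)\to\lambda$, locally uniformly in $\lambda>0$, and the same holds for $F^{-1}$.

Starting from $x$ and $F(x)$ respectively, we have $X_\Delta/x\to\alpha$ and $\tilde X_\Delta/F(x)\to\tilde\alpha$ in probability. As $\tilde X_\Delta$ has the law of $F(X_\Delta)$, we get $\theta_+=\tilde\theta_+$. The claim on $\bar\phi_t$ follows. ∎

### 6.6 Proof of Proposition 7

**Proof of (3).** Let $f$ be continuous with compact support, and let $f_k=P_{k\Delta}f$. Both semigroups commute with $P_{k\Delta}=Q_{k\Delta}$, so
$$P_{k\Delta}(Q_t-P_t)f=(Q_t-P_t)f_k .$$
By Proposition 1.4, $|f_k(x)-f_k(y)|\le\varepsilon_k(1+|x-y|)$ with $\varepsilon_k\to0$. Proposition 1.1 and Lemma 6 then give, for all $x$ and $s\geq 0$,
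$$|Q_tf_k(x)-f_k(\bar\phi_t(x))|+|P_sf_k(x)-f_k(\phi_s(x))|\le C\varepsilon_k.$$
In particular, $(Q_t-P_t)f_k\to0$ uniformly on bounded sets.

Fix $0<\eta<t$. For $|x|$ large, Lemma 6 and the intermediate value theorem provide $s\in[t-\eta,t+\eta]$ with $\bar\phi_t(x)=\phi_s(x)$. Then
$$|(Q_t-P_t)f_k(x)|\le C\varepsilon_k+\|P_sf-P_tf\|_\infty .$$
Letting $k\to\infty$ and then $\eta\to0$, we see that $(Q_t-P_t)f\in\mathcal N$. This function is $O(w)$, by Proposition 1.2 for both models and because $w\circ F$ is comparable to $w$. It therefore belongs to $\mathcal V$, which is (3).

**The Brownian part.** Let $x\notin E$ and let $Y=F^{-1}(\tilde X)$ start from $x$. As $t\to0$, $L_t/\sqrt t\to0$ in probability. Hence $(X_t-x)/\sqrt t$ and $(F(Y_t)-F(x))/\sqrt t$ are asymptotically centred Gaussian, with standard deviations $\sigma(x)$ and $\tilde\sigma(F(x))$.

On a small neighbourhood of $x$, the right-hand side of (3) tends to $0$ in total variation. So $(Y_t-x)/\sqrt t$ has the same limit law as $(X_t-x)/\sqrt t$. Computing $\lim\mathbb P(Y_t\le x\pm\sqrt t)$ in the two ways gives $F'(x)=\tilde\sigma(F(x))/\sigma(x)$, and this extends to $E$ by continuity. In particular, $F$ is bi-Lipschitz, and $F'$ is Lipschitz and slowly varying.

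**The Lévy measure.** Let $K_x$ be the image of $\nu$ under $z\mapsto x+\xi(x)z$. Let $\bar K_x$ be the image of $\tilde\nu$ under $z\mapsto F^{-1}(F(x)+\tilde\xi(F(x))z)$. By Proposition 1.2, these are the vague limits on $\mathbb R\setminus\{x\}$ of $P_t(x,\cdot)/t$ and $Q_t(x,\cdot)/t$ as $t\to0$. Thus
$$\bar K_x-K_x=\sum_lv_l(x)(\bar K_{e_l}-K_{e_l})\quad\text{on }\mathbb R\setminus(E\cup\{x\}). \tag{13}$$
Take $x_n\to+\infty$ with $\xi(x_n)\to s$ and $\tilde\xi(F(x_n))/F'(x_n)\to\tilde s$. Integrate $f(\cdot-x_n)$ against (13), where $f$ is continuous with compact support in $\mathbb R\setminus\{0\}$. In the limit,
$$\int f(\tilde sz)\,\tilde\nu(dz)=\int f(sz)\,\nu(dz).$$
The normalization of the second moments gives $s=\tilde s$, and then $\nu=\tilde\nu$. The last claim follows by subsequences. ∎

### 6.7 Proof of Theorem 8

Proposition 7 with $F=\mathrm{id}$ gives $\tilde\sigma=\sigma$ and $\tilde\nu=\nu$, and $d=\tilde\xi-\xi$ tends to $0$ at $+\infty$. Let $B=\tilde{\mathcal L}-\mathcal L$. Differentiating (3) at $t=0$, we get
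$$Bf(x)=\sum_lv_l(x)Bf(e_l) \tag{14}$$
for $f\in\mathcal C_c^\infty$. By truncation, this extends to bounded smooth $f$. Set
$$\psi(u)=\int(e^{iuz}-1-iuz)\,\nu(dz),\qquad h_x(u)=i(\tilde b-b)(x)u+\psi(\tilde\xi(x)u)-\psi(\xi(x)u).$$
With $f(x)=e^{iux}$, (14) becomes
$$e^{iux}h_x(u)=\sum_{l=1}^rv_l(x)G_l(u),\qquad G_l(u)=e^{iue_l}h_{e_l}(u). \tag{15}$$

For $x\notin E$, the function $h_x$ is bounded. Indeed, take $\zeta\in\mathcal C_c^\infty$ equal to $1$ near $x$ and to $0$ near $E$. Then $B((1-\zeta)f)(x)$ and $B(\zeta f)(e_l)$ involve only jumps bounded away from $0$, so (14) gives $|Bf(x)|\le C_x\|f\|_\infty$.

If $d\equiv0$, this boundedness forces $\tilde b=b$, and we are done. We suppose that $d\not\equiv0$ and derive a contradiction.

**Choice of points.** Let $\varrho=\tilde\xi/\xi$ and let $d(y_0)\ne0$. Take $\varepsilon>0$ so small that $|\ln\varrho(x)|\le\varepsilon$ implies $|d(x)|\le|d(y_0)|/2$. Set
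$$O_1=\{0<|\ln\varrho|<\varepsilon\}\setminus E,\qquad O_2=\{|d|>|d(y_0)|/2\}\setminus E.$$
Since $d$ is continuous and tends to $0$ at $+\infty$, both $O_1$ and $d(O_2)$ are uncountable.

Fix an integer $N>12r$. Choose $y_1,\dots,y_N\in O_2$ such that the $d(y_j)$ are linearly independent over $\mathbb Q$. Then choose $x_1,\dots,x_N\in O_1$ linearly independent over the countable field generated by the $d(y_j)$. The $N^2$ numbers $x_id(y_j)$ are linearly independent over $\mathbb Q$.

**A four-term identity.** For $x\in O_1$ and $y\in O_2$, we have
$$h_x(\tilde\xi(y)u)-h_x(\xi(y)u)-h_y(\tilde\xi(x)u)+h_y(\xi(x)u)=0. \tag{16}$$
Indeed, the terms in $\psi$ cancel because dilations commute. What remains is linear in $u$ and bounded.

No nonempty proper subsum of (16) vanishes for small $u>0$. To see this, recall that $\operatorname{Re}\psi(u)\sim-u^2/2$. Put $s=\varrho^2(x)$ and $t=\varrho^2(y)$. After division by $-\xi^2(x)\xi^2(y)u^2/2$, the real parts of the four terms tend to
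$$(s-1)t,\qquad-(s-1),\qquad-(t-1)s,\qquad t-1.$$
These numbers are nonzero. The sums of the first with each of the others are $(s-1)(t-1)$, $s-t$ and $st-1$, which are nonzero because $0<|\ln s|<|\ln t|$. Every other proper subsum is the opposite of one of these seven numbers.

**Transcendence degrees.** Let $\mathbb F$ be the field of complex sequences modulo a free ultrafilter. To a function $f$ we associate the class of $(f(1/n))_{n\ge1}$. This is a homomorphism of $\mathbb C$-algebras, and a function with no zero on some interval $]0,\eta[$ has a nonzero image.

Let $\chi(\omega)$ be the image of $u\mapsto e^{i\omega u}$. By analyticity, the $\chi(\omega)$, $\omega\in\mathbb R$, are linearly independent over $\mathbb C$. Hence, for a finite-dimensional $\mathbb Q$-subspace $\Omega\subset\mathbb R$, the field $\mathbb C(\chi(\Omega))$ has transcendence degree $\dim\Omega$ over $\mathbb C$.

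Let $\mathbb K\subset\mathbb F$ be the field generated over $\mathbb C$ by the images of the functions $G_l(\lambda\,\cdot)$, where $\lambda$ runs through the values of $\xi$ and $\tilde\xi$ at the $2N$ chosen points. It has at most $4Nr$ generators. Therefore
$$D(\Omega):=\dim\Omega-\operatorname{trdeg}_{\mathbb K}\mathbb K(\chi(\Omega))\le4Nr. \tag{17}$$
(This comparison of a linear dimension with a transcendence degree is in the spirit of Ax, 1971.) By (15), identity (16) at $(x_i,y_j)$ reads
$$\sum_{k=1}^4c_k\,\chi(\omega_k)=0,\qquad c_k\in\mathbb K,\qquad\omega_2-\omega_1=x_id(y_j), \tag{18}$$
and no nonempty proper subsum is zero in $\mathbb F$.

Start from $\Omega=\{0\}$. Suppose that in one of the relations (18), some difference $\omega_k-\omega_1$ lies outside $\Omega$. Let $\Omega'$ be spanned by $\Omega$ and the three differences of this relation, and let $p=\dim(\Omega'/\Omega)\in\{1,2,3\}$. Choose a basis $\gamma_1,\dots,\gamma_p$ of $\Omega'$ modulo $\Omega$ in which the differences have integer coordinates.

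Divided by $\chi(\omega_1)$, the relation is a Laurent polynomial equation in $\chi(\gamma_1),\dots,\chi(\gamma_p)$ over $\mathbb K(\chi(\Omega))$. At least two monomials occur. Each coefficient is therefore a proper subsum times a nonzero factor, and does not vanish.

The field $\mathbb K(\chi(\Omega'))$ is algebraic over the field generated by $\mathbb K(\chi(\Omega))$ and the $\chi(\gamma_j)$. So the transcendence degree increases by at most $p-1$, and $D(\Omega')\ge D(\Omega)+1$.

We replace $\Omega$ by $\Omega'$ and repeat. By (17), the procedure stops after at most $4Nr$ steps. The final space has dimension at most $12Nr$ and contains all the $x_id(y_j)$. Thus $N^2\le12Nr$, which contradicts the choice of $N$. ∎

### 6.8 Proof of Theorem 11

Let $F=\Pi_{\tilde\vartheta}^{-1}\circ\Pi_\vartheta$. The pairs $(F(X_0),F(X_\Delta))$ and $(\tilde X_0,\tilde X_\Delta)$ have the same law, so (2) holds by Propositions 1.3 and 1.6. It suffices to prove that $F$ is affine, since Theorem 8 then applies to $F\cdot\vartheta$ and $\tilde\vartheta$.

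By Proposition 7, $\tilde\nu=\nu$ and $F'$ is Lipschitz. Suppose that $F''\ne0$ on a set of positive measure. The measure $M=\sum_l|\bar K_{e_l}-K_{e_l}|$ is locally finite outside $E$, so $M([x-h,x+h])=O(h)$ for almost every $x$. Fix such an $x\notin E$ at which $F''(x)$ exists and is not zero. Set
$$N(z)=\nu(]z,\infty[),\qquad\tau(z)=\frac{F(x+\xi(x)z)-F(x)}{\tilde\xi(F(x))}=\kappa z+\gamma z^2+o(z^2),$$
where $\kappa>0$ and $\gamma\ne0$.

For $z>0$, the measure $\bar K_x-K_x$ gives the mass $N(\tau(z))-N(z)$ to $]x+\xi(x)z,\infty[$. By (13), its total variation on $]x,x+\xi(x)z]$ is $O(z)$. Hence there is a real number $c_*$ such that
$$N(\tau(z))-N(z)=c_*+O(z)\quad\text{as }z\downarrow0.$$

One of the maps $\tau$, $\tau^{-1}$ moves all small positive points towards $0$. Let $(z_k)$ be one of its orbits. Then $z_k\downarrow0$ and $N(z_{k+1})-N(z_k)=\pm c_*+O(z_k)$, with a fixed sign. We sum these relations, and use the monotonicity of $N$ between consecutive points.

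- If $\kappa\ne1$, then $z_k$ decreases geometrically and $N(z_k)=O(k)$. So $N(z)=O(\ln(1/z))$.
- If $\kappa=1$, then $1/z_{k+1}-1/z_k\to|\gamma|$. So $z_k\sim1/(|\gamma|k)$ and $N(z_k)=|c_*|k+O(\ln k)$. Thus $N(z)=O(\ln(1/z))$ if $c_*=0$, and $zN(z)\to|c_*/\gamma|>0$ otherwise.

The same alternative holds for the negative jumps. Adding the two tails, either $\bar\nu(s)=O(\ln(1/s))$, or $s\bar\nu(s)$ has a limit in $]0,\infty[$. This contradicts A4. ∎

### 6.9 Proof of Theorems 9, 10 and 12

**Compactness and continuity.** We give $\Theta_m$ the topology of locally uniform convergence of $b,\sigma,\xi$ and weak convergence of $z^2\nu(dz)$. The moment bounds make these probabilities tight on $\mathbb R\setminus\{0\}$. The bounds on the derivatives and the decomposition of $\nu$ pass to the limit along subsequences. By the theorems of Arzelà–Ascoli and Prokhorov, $\Theta_m$ is compact. The constants in (4) and in Proposition 1.4, and the bound on the second moment of $\pi$, are uniform on $\Theta_m$.

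Let $\vartheta_n\to\vartheta$ in $\Theta_m$ and $x_n\to x$. The driving Lévy processes converge in law and are martingales of variance $t$. The coefficients converge locally uniformly, and the limit equation has a unique global solution. Under these conditions the solutions converge in law (Kurtz and Protter, 1991, Theorem 5.4). So $P_\Delta^{\vartheta_n}(x_n,\cdot)\to P^\vartheta_\Delta(x,\cdot)$ weakly.

The invariant laws are tight. Each of their limit points is invariant for $P_\Delta^\vartheta$, hence equal to $\pi$. Therefore the laws of the pairs converge. Since the marginals are continuous, $\Pi_\vartheta$, $H_\vartheta$ and $\mathsf C_\vartheta$ depend continuously on $\vartheta\in\Theta_m$ in the uniform norm. By Theorem 8 and compactness,
$$\omega_m(\varepsilon):=\sup\{d_A(\vartheta,\tilde\vartheta):\vartheta,\tilde\vartheta\in\Theta_m,\ \|H_\vartheta-H_{\tilde\vartheta}\|_\infty\le\varepsilon\}\longrightarrow0\quad\text{as }\varepsilon\to0.$$

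**Bound of the contrast.** Let $\vartheta\in\Theta_m$ be the true model. By Proposition 1.4 the covariances decrease geometrically, so $\operatorname{Var}\hat H_n(x,y)\le C_m/n$. On the grid of the quantiles of $\pi$ of orders $i/K$, monotonicity gives $\mathbb E\gamma_n(\vartheta)\le2/K+C_mK/\sqrt n$. Hence
$$\mathbb E_\vartheta\,\gamma_n(\vartheta)\le C_mn^{-1/4}. \tag{19}$$
We have $d_A(\hat\vartheta_m,\vartheta)\le\omega_m(2\gamma_n(\vartheta))$, and $\omega_m$ is bounded. Theorem 9 follows.

**Adaptive estimators.** On the event $\{\gamma_n(\vartheta)<n^{-1/8}\}$, whose probability tends to $1$ by (19),
$$\gamma_n(\hat\vartheta_{\hat m})+\hat m\,n^{-1/8}<(m+1)n^{-1/8}.$$
So $\hat m\le m$ and $d_A(\hat\vartheta_{\hat m},\vartheta)\le\omega_m((m+2)n^{-1/8})$. This proves Theorem 10.

For the ranks, $|U_k-\Pi_\vartheta(X_{k\Delta})|\le\gamma_n(\vartheta)+1/n$. A copula is $1$-Lipschitz in each variable, so
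$$\|\hat{\mathsf C}_n-\mathsf C_\vartheta\|_\infty\le3\gamma_n(\vartheta)+2/n.$$
Take $m$ such that $\vartheta^*\in\Theta_m^*$. As above, with probability tending to $1$, the estimator $\hat\vartheta^*$ lies in the compact set $\Theta_m^*$ and $\|\mathsf C_{\hat\vartheta^*}-\mathsf C_{\vartheta^*}\|_\infty\le(m+2)n^{-1/8}$. By Theorem 11, $\vartheta^*$ is the only element of $\Theta_m^*$ with copula $\mathsf C_{\vartheta^*}$. Theorem 12 follows by continuity and compactness. ∎

### 6.10 Proof of Proposition 13

Let $Kf(x)=\frac12\int e^{-|y-x|}f(y)\,dy$, so that $K(f-f'')=f$ on $\mathcal C_c^\infty$. Let $Gf=\frac12f''-xf'+\Lambda Kf$. Take two nonzero, nonnegative functions $\zeta_1,\zeta_2\in\mathcal C_c^\infty(]-1,1[)$ with disjoint supports, and set
$$h_l(x)=c_l\,\omega^{-4}\zeta_l(x)\cos(\omega x),\qquad u_l=h_l''-h_l'''',$$
where $c_l$ is chosen so that $\int u_l^2=1$. As $\omega\to\infty$, the $u_l$ stay bounded and $Ku_l=h_l''=O(\omega^{-2})$. We have $\int u_l=\int xu_l=0$ and $\int x^2u_1=2\int h_1$. The function $\omega\mapsto\int\zeta_1(x)\cos(\omega x)\,dx$ is analytic and not identically zero, so $\int h_1\neq0$ for arbitrarily large $\omega$.

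Define
$$Mf=u_1\!\int u_1f+u_2\!\int u_2f,\qquad Rf=u_2\!\int u_1f-u_1\!\int u_2f,$$
$$\mathcal G_j=(I-M)G(I-M)-\Lambda+j\,\frac{2\pi}\Delta R,\qquad j=0,1.$$
After integration by parts, $\mathcal G_j-(G-\Lambda)$ is an integral operator with a smooth kernel supported in $]-1,1[^2$. This kernel is bounded by $C\Lambda\omega^{-2}+C(\omega,\Delta)$. The operator annihilates the affine functions, because $G$ preserves them while $M$ and $R$ annihilate them. Choosing $\omega$ and then $\Lambda$ large, we see that $\mathcal G_j$ has the announced form, with a positive kernel $k_j$.

The bounded operator $R$ commutes with $\mathcal G_0$, since both products equal $-\Lambda R$. Moreover $R^2=-M$ and $RM=R$, so $e^{2\pi R}=I$. Hence
$$e^{\Delta\mathcal G_1}=e^{\Delta\mathcal G_0}e^{2\pi R}=e^{\Delta\mathcal G_0}.$$
Finally, $\int(y-x)^2(k_1-k_0)(x,y)\,dy$ equals $\frac{2\pi}\Delta Rf(x)$ with $f(y)=y^2$. This function is not identically zero, because $\int y^2u_1(y)\,dy\ne0$. ∎
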